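\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\newtheorem{property}[definition]{Property}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newcommand{\nm}{\mathrel{|}\joinrel\sim}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\Prem}{\mathit{Prem}}
\newcommand{\Gain}{\mathit{Gain}}
\newcommand{\Loss}{\mathit{Loss}}
\newcommand{\br}{\mathit{br}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\again}[2]{\medskip\noindent\textbf{#1~\ref{#2}.}\ }
\renewcommand{\emptyset}{\varnothing}

\title{A sound and complete semantics for inconsistent knowledge
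with a well-founded reliability relation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic of N.~Roos \cite{Roos} draws conclusions from the most reliable
consistent subsets of a finite, partially ordered set of premisses.
According to his main theorem, these conclusions are captured by a preference
relation between pairs of interpretations.
That theorem fails for a theory with four premisses.
In this paper a semantics is given in which several interpretations can be
\emph{jointly} preferred to another one.
It is sound and complete for every well-founded reliability relation, on a
finite or infinite set of premisses.
For every such relation and every $k$, it is determined whether groups of $k$
interpretations suffice for all choices of the premisses.
In particular, Roos's theorem holds for all theories with a given finite order
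if and only if that order is an interval order.
The logic does satisfy system {\bf P}.
With $n$ premisses, however, a preferential model may need
$\lfloor n/2\rfloor!$ states for one interpretation, and this number always
suffices.
In a language with finitely many atoms, the logic yields exactly the
consistency preserving consequence relations of system {\bf P}.
\end{abstract}

\section{Introduction}
When reports contradict each other, we usually know something about their
reliability, but not everything.
A physician may trust a scan more than a symptom, and a blood test more than a
patient's memory, without being able to compare the first two sources with the
last two.
A cautious way to proceed is to try every ranking that agrees with what is
known.
For each ranking we accept the reports one by one, skipping those that would
cause a contradiction.
We then believe what follows under all rankings.

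This method is due to G.~Brewka \cite{Brewka} and N.~Roos \cite{Roos}.
Roos also gives it a semantics.
One interpretation is preferred to another if every premiss that it gives up is
compensated by a more reliable premiss.
His main theorem states that the most preferred interpretations are the models
of the accepted sets of premisses.
From this he concludes that the logic satisfies system {\bf P} of S.~Kraus,
D.~Lehmann and M.~Magidor \cite{KLM}.

The difficulty is that an interpretation can lose under every ranking without
always losing to the same rival.
This phenomenon is known from database theory \cite{SCM,KLP}, and it makes the
theorem false as stated.
The two methods are known to agree when the premisses are arranged in levels.
The purpose of this paper is to find out exactly for which reliability
relations they agree, and what has to replace the theorem for the others.

After recalling the logic, I will describe a semantics that compares an
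interpretation with a group of rivals.
It applies to every well-founded reliability relation, so the set of premisses
need not be finite.
The number of rivals needed in the worst case turns out to be a simple
invariant of the relation.
Next, for finite sets of premisses, I will construct preferential models with
the least possible number of states in the worst case.
For languages with finitely many atoms I will also characterize the consequence
relations of the logic.
Earlier results, and the ideas borrowed from them, are discussed in
Section~\ref{related}.
The proofs are in the appendix.

\section{Basic concepts}\label{basic}
Let $L$ be a propositional language with a non-empty set of atoms.
The classical models and the classical consequences of a set of propositions
$\Gamma$ are denoted by $\Mod(\Gamma)$ and $\Th(\Gamma)$.
An \emph{order} is an irreflexive and transitive relation $\prec$.
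I read $\varphi\prec\psi$ as `$\psi$ is more reliable than $\varphi$'.
The order is called \emph{well-founded} if there is no infinite sequence
$\sigma_0\prec\sigma_1\prec\cdots$ of ever more reliable elements.

\begin{definition}
A \emph{reliability theory} is a pair $T=\langle\Sigma,\prec\rangle$, where
$\Sigma\subseteq L$ is a set of premisses and $\prec$ is a well-founded order
on $\Sigma$.
The theory is \emph{finite} if $\Sigma$ is finite.
\end{definition}

Roos considers finite theories only.
For $X\subseteq\Sigma$, let $\max X$ be the set of maximal elements of $X$, and
let
\[ \dn X=\{\varphi\in\Sigma\mid\varphi\prec\psi\mbox{ for some }\psi\in X\}. \]
By well-foundedness, $X\subseteq\max X\cup\dn\max X$.

An \emph{enumeration} of $X$ is a well-ordering of $X$ in which $\psi$ precedes
$\varphi$ whenever $\varphi\prec\psi$.
We can always obtain one by repeatedly, if necessary transfinitely, selecting a
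maximal remaining element.
If $U\subseteq\Sigma$ is upward closed, an enumeration of $U$ followed by an
enumeration of $\Sigma\setminus U$ is an enumeration of $\Sigma$.

\begin{definition}
Let $\alpha$ be a consistent proposition and let $e$ be an enumeration of
$\Sigma$.
The set $D(e,\alpha)$ of \emph{accepted} premisses is defined recursively:
$\sigma$ is accepted if and only if $\sigma$, $\alpha$ and the premisses
accepted before $\sigma$ are jointly consistent.
Furthermore:
\[ \Mod_T(\alpha)=\bigcup_e\Mod(D(e,\alpha)\cup\{\alpha\}). \]
For an inconsistent $\alpha$, $\Mod_T(\alpha)=\emptyset$.
The set of propositions true in all members of $\Mod_T(\alpha)$ is denoted by
$C_T(\alpha)$, and $\alpha\nm_T\beta$ stands for $\beta\in C_T(\alpha)$.
\end{definition}

For a finite theory, the sets $D(e,\top)$ are Roos's most reliable consistent
sets, and $C_T(\top)$ is his set of \emph{theorems}.
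For a consistent $\alpha$, the set $C_T(\alpha)$ contains the theorems obtained
after adding $\alpha$ as the most reliable premiss.

Let $\Prem(M)$ be the set of premisses true in an interpretation $M$.
Write $M<_eN$ if $\Prem(M)\neq\Prem(N)$ and the first premiss in $e$ on which
$M$ and $N$ differ is true in $N$.
Write $M\le_eN$ if $N<_eM$ does not hold.
This lexicographic comparison is a total preorder, with the following familiar
property.

\begin{property}\label{lex}
Let $\alpha$ be consistent.
Then $\Mod(D(e,\alpha)\cup\{\alpha\})$ is non-empty and consists of the
$\le_e$-greatest models of $\alpha$.
\end{property}

Roos's semantics does not mention enumerations.

\begin{definition}\label{single}
$M\sqsubset N$ if and only if $\Prem(M)\neq\Prem(N)$ and
\[ \Prem(M)\setminus\Prem(N)\subseteq\dn(\Prem(N)\setminus\Prem(M)). \]
\end{definition}

Theorem~32 of \cite{Roos} asserts that, for a finite theory, the
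$\sqsubset$-maximal interpretations are exactly the members of $\Mod_T(\top)$.
Theorem~35 derives from it that $\sqsubset$ defines the relation $\nm_T$.
The next example refutes both.

\begin{example}\label{counter}
Let $\xi_1=\neg p\wedge\neg q\wedge r$ and
$\xi_2=\neg p\wedge\neg q\wedge\neg r$, and let
\[ \Sigma=\{p,q,\xi_1,\xi_2\},\qquad {\prec}=\{(p,\xi_1),(q,\xi_2)\}. \]
Every enumeration starts with $\xi_1$ or $\xi_2$.
Hence $\neg p\wedge\neg q$ is a theorem.

Now let $M\models p\wedge q$.
If $M\sqsubset N$, then $N$ satisfies exactly one of $\xi_1$ and $\xi_2$.
So $N$ gives up both $p$ and $q$, and compensates for only one of them.
Therefore $M$ is $\sqsubset$-maximal, although it falsifies a theorem.

Choosing another binary relation does not help.
An enumeration starting with $\xi_1,p$ shows that $M\in\Mod_T(\neg\xi_1)$, and
one starting with $\xi_2,q$ shows that $M\in\Mod_T(\neg\xi_2)$.
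Since $\neg\xi_1\vee\neg\xi_2$ is a tautology, an interpretation that is maximal
among the models of both propositions is maximal among all interpretations.
\end{example}

The proof in \cite{Roos} tries to build, for a maximal interpretation, an
enumeration that accepts its premisses.
In the example this requires $q$ to precede $\xi_1$ and $p$ to precede $\xi_2$.
Either demand can be met, but together with $\prec$ they form a cycle.

\section{The semantics for the logic}\label{semantics}
In Example~\ref{counter}, a model of $\xi_1$ and a model of $\xi_2$ together
compensate for both $p$ and $q$.
This suggests pooling the gains and the losses of several rivals.

\begin{definition}
Let $M$ be an interpretation and let $\NN$ be a set of interpretations. Let
\begin{align*}
\Gain(M,\NN)&=\textstyle\bigcup_{N\in\NN}(\Prem(N)\setminus\Prem(M)),\\
\Loss(M,\NN)&=\textstyle\bigcup_{N\in\NN}(\Prem(M)\setminus\Prem(N)).
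\end{align*}
Then $\NN$ is \emph{jointly preferred} to $M$, written $M\sqsubset\NN$, if and
only if
\[ \Gain(M,\NN)\neq\emptyset\quad\mbox{and}\quad
   \Loss(M,\NN)\subseteq\dn\Gain(M,\NN). \]
For an integer $k\ge1$, $\Mod^k_T(\alpha)$ is the set of models of $\alpha$ to
which no set of at most $k$ models of $\alpha$ is jointly preferred.
$\Mod^\infty_T(\alpha)$ is defined in the same way, without a bound on the size
of the set.
\end{definition}

Notice that $M\sqsubset\{N\}$ is the same as $M\sqsubset N$.
So Roos's semantics is the first member of a sequence
\[ \Mod^1_T(\alpha)\supseteq\Mod^2_T(\alpha)\supseteq\cdots
   \supseteq\Mod^\infty_T(\alpha). \]
How far we have to go in this sequence depends on the following number.

\begin{definition}
The \emph{breadth} $\br(\prec)$ of an order is the least integer $k\ge1$ such
that every set $X$ of elements has a subset $Y$ with $|Y|\le k$ and
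$\dn Y=\dn X$.
If there is no such integer, $\br(\prec)=\infty$.
\end{definition}

\begin{property}\label{patterns}
For an integer $k\ge1$, $\br(\prec)>k$ if and only if there exist
\begin{enumerate}
\item[(a)] $a_0,\dots,a_k$ and $b_0,\dots,b_k$ such that $b_i\prec a_j$ exactly
when $i=j$, or
\item[(b)] $a_0,a_1,\dots$ and $b_0,b_1,\dots$ such that $b_i\prec a_j$ exactly
when $i\le j$.
\end{enumerate}
\end{property}

Pattern (a) consists of $k+1$ mutually incomparable chains of two elements.
Pattern (b) occurs only in infinite orders.
By a theorem of P.~C.~Fishburn \cite{Fishburn}, a finite order has no two
incomparable chains of two elements if and only if it is an \emph{interval
order}.
This means that its elements can be given real intervals such that
$\varphi\prec\psi$ exactly when the interval of $\varphi$ lies entirely below
that of $\psi$.

The following two theorems are the main result.

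\begin{theorem}[Soundness and completeness]\label{main}
Let $T=\langle\Sigma,\prec\rangle$ be a finite or infinite reliability theory,
and let $\br(\prec)\le k\le\infty$.
Then for every $\alpha$:
\[ \Mod^k_T(\alpha)=\Mod_T(\alpha). \]
Moreover, if $M\models\alpha$ and $M\notin\Mod_T(\alpha)$, then $M\sqsubset\NN$
for some $\NN\subseteq\Mod_T(\alpha)$, with $|\NN|\le k$ if $k$ is finite.
\end{theorem}

The bound cannot be lowered for any order at all.
Call a reliability theory, in any propositional language, a theory \emph{on} an
ordered set $P$ if its ordered set of premisses is isomorphic to $P$.

\begin{theorem}[Optimality]\label{sharp}
Let $\langle P,\prec\rangle$ be well-founded and let $1\le k<\br(\prec)$.
Then there is a theory $T$ on $P$ such that some member of $\Mod^k_T(\top)$
falsifies a theorem of $T$.
\end{theorem}

\begin{corollary}
Let $\langle P,\prec\rangle$ be well-founded.
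Then $\Mod^k_T(\top)=\Mod_T(\top)$ for every theory $T$ on $P$ if and only if
$\br(\prec)\le k$.
In particular, for a finite $P$, Theorem~32 of \cite{Roos} holds for every
theory on $P$ if and only if $P$ is an interval order.
\end{corollary}

\section{Some properties of the logic}
Roos obtains system {\bf P} from his semantics, so the relation with the
framework of Kraus et al.\ has to be established anew.
Firstly, I will describe the preferential models of the logic.
Secondly, I will give a rule that tells how many rivals an individual finite
theory needs.
Thirdly, I will consider which consequence relations can be expressed.

\subsection{Preferential models}
A \emph{preferential model} \cite{KLM} is a triple $\langle S,l,<\rangle$.
Here $l$ labels each state in $S$ with an interpretation, and $<$ is an order on
$S$.
The order must be \emph{smooth}: every state in
$\widehat\alpha=\{s\mid l(s)\models\alpha\}$ is minimal in $\widehat\alpha$ or
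lies above a state that is minimal in $\widehat\alpha$.
The model defines a relation: $\alpha\nm\beta$ if the labels of the minimal
states of $\widehat\alpha$ satisfy $\beta$.
Kraus et al.\ prove that the relations defined in this way are exactly those
satisfying system {\bf P}.
If the number of atoms is finite, finite models suffice.

\begin{definition}
A preferential model is \emph{exact} for $T$ if, for every $\alpha$, the set of
labels of the minimal states of $\widehat\alpha$ is $\Mod_T(\alpha)$.
\end{definition}

An exact model defines $\nm_T$.
With finitely many atoms the converse also holds, because then every set of
interpretations is definable.

\begin{theorem}\label{pref}
\mbox{}
\begin{enumerate}
\item Every reliability theory $T$ has an exact preferential model.
Hence $\nm_T$ satisfies system {\bf P}.
\item If $\br(\prec)=1$, the interpretations themselves, ordered by the converse
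of $\sqsubset$, form such a model.
\item On every well-founded order of breadth greater than $1$ there is a theory
that has no exact preferential model with an injective labelling.
\end{enumerate}
\end{theorem}

So, in general, an interpretation must label several states.
For finite theories the number can be read from the reliability relation.

\begin{definition}
Let $\Sigma$ be finite and let $B\subseteq\Sigma$.
For $b\in B$, let
\[ g(b)=\{a\in\Sigma\setminus B\mid b\prec a\}. \]
Let $\mathcal L(B)$ be the family of all unions of sets $g(b)$, including the
empty union.
Then $c(B)$ is the number of maximal chains of $\mathcal L(B)$ under inclusion.
\end{definition}

The premisses are called \emph{independent} if every subset of $\Sigma$ has the
form $\Prem(N)$.
For independent premisses, conflicts arise only through the assumption
$\alpha$.

\begin{theorem}\label{states}
Let $T$ be a finite reliability theory.
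\begin{enumerate}
\item $T$ has an exact preferential model in which each $M$ labels at most
$c(\Prem(M))$ states.
\item If the premisses are independent, then in every exact preferential model
each $M$ labels at least $c(\Prem(M))$ states.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{factorial}
A theory with $n$ premisses has an exact preferential model with at most
$\lfloor n/2\rfloor!$ states for each interpretation.
In a language with $n$ atoms there is a theory $T$ with $n$ premisses such that
every preferential model defining $\nm_T$ has at least $\lfloor n/2\rfloor!$
states with the same label.
\end{corollary}

\subsection{Rules for disjunctions}
The breadth describes the worst case over all choices of the premisses.
An individual theory may need fewer rivals.
For $k\ge1$, consider the following rule, in which
$\beta_i=\bigvee_{j\neq i}\alpha_j$:
\[ \mathbf{D}_k:\qquad C_T(\alpha_0\vee\dots\vee\alpha_k)\subseteq
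   \Th\bigl(C_T(\beta_0)\cup\dots\cup C_T(\beta_k)\bigr). \]
The rule $\mathbf D_1$ is the weak disjunctive rationality of M.~Freund
\cite{Freund93}.

\begin{theorem}\label{rule}
Let $T$ be a finite reliability theory and let $k\ge1$ be an integer.
Then $\Mod^k_T(\alpha)=\Mod_T(\alpha)$ for every $\alpha$ if and only if $T$
satisfies $\mathbf D_k$ for all $\alpha_0,\dots,\alpha_k$.
\end{theorem}

\subsection{Characterizing the consequence relations}
A relation $\nm$ \emph{preserves consistency} if $\alpha\nm\bot$ holds only for
inconsistent $\alpha$.
With finitely many atoms, this is the only property that the logic has beyond
system {\bf P}.

\begin{theorem}\label{repr}
Let $L$ have finitely many atoms.
A relation $\nm$ equals $\nm_T$ for some finite reliability theory $T$ in $L$ if
and only if it satisfies system {\bf P} and preserves consistency.
\end{theorem}

\begin{remark}\label{infinite}
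With a countably infinite set of atoms, some consistency preserving relation of
system {\bf P} is not of the form $\nm_T$ for any finite or infinite reliability
theory $T$.
\end{remark}

Suppose again that the number of atoms is finite.
A finite theory satisfying $\mathbf D_1$ can be replaced by one with an empty
reliability relation (compare \cite{Freund98}).
To do so, take for each $M$ a premiss whose models are $M$ and all $N$ with
$M\sqsubset N$.
This leaves $\sqsubset$ unchanged, and Theorems~\ref{main} and~\ref{rule} apply.
One might expect that a theory satisfying $\mathbf D_k$ can likewise be replaced
by one of breadth $k$.
This already fails for $k=2$, by an exponential margin.

\begin{theorem}\label{gap}
Let $L$ have $m$ atoms.
There is a finite theory in $L$ that satisfies $\mathbf D_2$, such that every
reliability theory in $L$ with the same consequence relation has breadth at
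least $\lfloor(2^m-1)/3\rfloor$.
\end{theorem}

\section{Extension to first order logic}
The proofs of Theorems~\ref{main}, \ref{states} and~\ref{rule}, and of the first
two parts of Theorem~\ref{pref}, use only compactness and the classical meaning
of the connectives.
They therefore also apply to closed formulas of a first order language, if
structures that satisfy the same closed formulas are identified.

\section{Related work}\label{related}
Three lines of work are relevant.
They concern priorities in default reasoning and databases, constraint ranking
in linguistics, and the representation of orders and consequence relations.

\subsection{Preferred subtheories and preferred repairs}
The sets $D(e,\top)$ are Brewka's preferred subtheories \cite{Brewka}.
Comparisons like that of Definition~\ref{single} are used by H.~Geffner and
J.~Pearl \cite{GP}.
They are studied for well-founded priorities, including their transitivity, by
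H.~Andr\'eka, M.~Ryan and P.-Y.~Schobbens \cite{ARS}.
U.~Junker \cite{Junker} distinguishes the two resulting kinds of preferred
solutions and shows that they agree for ranked orders.

S.~Staworko, J.~Chomicki and J.~Marcinkowski \cite{SCM} consider a finite set of
facts, a family of non-empty subsets called conflicts, and an acyclic priority
relation between facts that share a conflict.
A \emph{repair} is a maximal conflict-free set $J$.
They distinguish three kinds.
\begin{itemize}
\item $J$ is \emph{Pareto-optimal} if no conflict-free $J'$ has a fact in
$J'\setminus J$ with priority over all facts in $J\setminus J'$.
\item $J$ is \emph{globally optimal} if it is maximal for the analogue of
$\sqsubset$.
\item $J$ is \emph{completion-optimal} if it can be obtained by treating the
facts in an order that respects the priorities, accepting each fact that
creates no conflict.
(This is their characterization of the notion.)
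\end{itemize}
They show that every completion-optimal repair is globally optimal, and every
globally optimal repair is Pareto-optimal.
B.~Kimelfeld, E.~Livshits and L.~Peterfreund \cite[Example~7.5]{KLP} show that
global and completion optimality differ even for transitive priorities.
So the phenomenon in the first half of Example~\ref{counter} is not new.
The three notions are known to coincide when the priorities come from numerical
scores \cite{Bourgaux,LK}; see \cite[Theorem~1]{BB}.

Theorems~\ref{main} and~\ref{sharp} replace these sufficient conditions on the
order by one that is necessary and sufficient.
They do so for every number of rivals, and also for infinite well-founded
orders.

\subsection{Optimality Theory}
In Optimality Theory, candidates are compared lexicographically under all
rankings of a finite set of constraints.
V.~Samek-Lodovici and A.~Prince \cite{SLP} observe that a candidate can be
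excluded collectively by several rivals, and Prince \cite{Prince} gives a
criterion for the inconsistency of a set of ranking conditions.
Joint preference is this idea applied to partially ordered premisses.
For a finite theory and $k=\infty$, the equation in Theorem~\ref{main} is
essentially an instance of that criterion.
My proof extends an enumeration until it gets stuck, as does the recursive
constraint demotion of B.~Tesar and P.~Smolensky \cite{TS}.
What is added here is the infinite case and the exact bound in terms of the
order.

\subsection{Orders and consequence relations}
The order on states in the proof of Theorem~\ref{pref} is adapted from the
canonical model of Kraus et al.\ \cite{KLM}.
The counting argument for Theorem~\ref{states} is a relative of the known
bijection between the minimal interval extensions of an order and the maximal
chains in its lattice of maximal antichains; see \cite{FGM}.
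A similar factorial bound for bipartite graphs appears in \cite{CGMSS}.

Theorem~\ref{repr} uses the decomposition of a choice function into linear
orders, due to M.~A.~Aizerman and A.~V.~Malishevski \cite{AM}.
K.~Schlechta et al.\ \cite{Schlechta} represent consequence relations by sets of
linear orders as well.
The additional step is that a single reliability theory can simulate such a
set.
Under the correspondence between choice functions and convex geometries
\cite{Koshevoy}, the rule $\mathbf D_k$ is a bound on the Carath\'eodory number.

\section{Applications}
The reliability of a source is often known only up to a margin of error.
It is then natural to call one source more reliable than another if its lowest
possible value exceeds the highest possible value of the other.
For finitely many sources this gives an order of breadth $1$.
So Roos's semantics can safely be used, although the sources need not be
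arranged in levels.

For databases, the same argument extends the result on numerical scores to
scores that are intervals.

\begin{property}\label{db}
Let $\prec$ be an interval order on a finite set of facts.
Let $a$ have priority over $b$ exactly when $b\prec a$ and the two share a
conflict.
Then the Pareto-optimal, the globally optimal and the completion-optimal repairs
coincide.
\end{property}

\section{Conclusions}
The logic of Brewka and Roos has a sound and complete semantics for every
well-founded reliability relation, provided that an interpretation is compared
with groups of rivals.
The breadth of the relation is the exact worst-case size of these groups.
Among finite orders, single rivals suffice for all theories precisely on the
interval orders.
The logic satisfies system {\bf P}, but its preferential models may need a
factorial number of states for one interpretation.

Two questions are not answered here.
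One is which consequence relations belong to theories of breadth at most $k$,
for $k\ge2$.
Theorem~\ref{gap} shows that $\mathbf D_k$ does not characterize them.
The other is which consequence relations arise with infinitely many atoms.

\section*{Appendix}

\again{Property}{lex}
For consistent $\alpha$, $\Mod(D(e,\alpha)\cup\{\alpha\})$ is non-empty and
consists of the $\le_e$-greatest models of $\alpha$.

\begin{proof}
Let $D=D(e,\alpha)$.
A non-empty finite subset of $D$ is consistent with $\alpha$, because its last
element was accepted.
By compactness, $D\cup\{\alpha\}$ has a model.
For every such model $M$ we have $\Prem(M)=D$, since each rejected premiss is
inconsistent with $D\cup\{\alpha\}$.

Let $N\models\alpha$ and $\Prem(N)\neq D$, and let $\sigma$ be the first premiss
on which $N$ and $M$ differ.
Then $N$ satisfies all premisses accepted before $\sigma$.
If $N\models\sigma$, then $\sigma$ is accepted and $M\models\sigma$, a
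contradiction.
Hence $N<_eM$.
So the greatest models of $\alpha$ are exactly those that satisfy $D$.
\end{proof}

\again{Property}{patterns}
$\br(\prec)>k$ if and only if pattern (a) or pattern (b) occurs.

\begin{proof}
If one of the patterns occurs, let $X$ be the set of the $a_j$.
For $Y\subseteq X$ with $|Y|\le k$, some $b_i$ lies in $\dn X\setminus\dn Y$.

Conversely, let $X$ have no subset $Y$ with $|Y|\le k$ and $\dn Y=\dn X$.
\begin{itemize}
\item Suppose that $\dn Y=\dn X$ for some finite $Y\subseteq X$, and take $Y$
minimal.
Then $|Y|>k$, and for each $a\in Y$ there is a $b\prec a$ outside
$\dn(Y\setminus\{a\})$.
This gives (a).
\item Otherwise we can successively choose $a_i\in X$ and $b_i\prec a_i$ with
$b_i\notin\dn\{a_0,\dots,a_{i-1}\}$.
By Ramsey's theorem there is an infinite set of indices on which $b_i\prec a_j$
holds either for all $i<j$ or for no $i<j$.
This gives (b) or (a), respectively.\qedhere
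\end{itemize}
\end{proof}

\again{Theorem}{main}
If $\br(\prec)\le k\le\infty$, then $\Mod^k_T(\alpha)=\Mod_T(\alpha)$, and the
rivals of any other model of $\alpha$ can be chosen in $\Mod_T(\alpha)$.

\begin{proof}
I first show:
\begin{equation}\label{beat}
\mbox{if $M\sqsubset\NN$, then for every $e$ there is an $N\in\NN$ with
$M<_eN$.}
\end{equation}
Let $\sigma$ be the first element in $e$ of the non-empty set
$\Gain(M,\NN)\cup\Loss(M,\NN)$.
Every loss is preceded by a gain, so $\sigma$ is a gain.
Take $N\in\NN$ with $N\models\sigma$.
Then $N$ agrees with $M$ on all premisses before $\sigma$, and hence $M<_eN$.

By (\ref{beat}) and Property~\ref{lex},
$\Mod_T(\alpha)\subseteq\Mod^k_T(\alpha)$.

Now let $M\models\alpha$ and $M\notin\Mod_T(\alpha)$, and put $B=\Prem(M)$.
Construct a sequence of premisses by transfinite recursion.
If $U$ is the set of premisses listed so far, append some
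$\sigma\in\max(\Sigma\setminus U)$ such that
\[ \sigma\in B\quad\mbox{or}\quad
   (B\cap U)\cup\{\alpha,\sigma\}\mbox{ is inconsistent}. \]
Stop when there is no such $\sigma$.
From now on $U$ denotes the final set.
It is upward closed, and the sequence is an enumeration of it.

By induction along the sequence, the premisses accepted from it, given $\alpha$,
are exactly those in $B$.
Indeed, a premiss in $B$ is accepted because $M$ witnesses consistency.
A premiss outside $B$ is rejected by the condition under which it was appended.
If $U=\Sigma$, it follows that $M\in\Mod_T(\alpha)$.
Hence $U\neq\Sigma$, and $X=\max(\Sigma\setminus U)$ is non-empty.

Since the construction has stopped, for every $x\in X$:
\begin{equation}\label{stuck}
x\notin B\quad\mbox{and}\quad(B\cap U)\cup\{\alpha,x\}\mbox{ is consistent}.
\end{equation}
Choose a non-empty $Y\subseteq X$ with $\dn Y=\dn X$, and with $|Y|\le k$ if $k$
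is finite.
Since $\Sigma\setminus U\subseteq X\cup\dn X$ and $B\cap X=\emptyset$:
\begin{equation}\label{cover}
B\setminus U\subseteq\dn Y.
\end{equation}

For $y\in Y$, extend the sequence first with $y$ and then to an enumeration
$e_y$ of $\Sigma$.
By (\ref{stuck}), $(B\cap U)\cup\{y\}\subseteq D(e_y,\alpha)$.
Let $N_y$ be a model of $D(e_y,\alpha)\cup\{\alpha\}$, and let
$\NN=\{N_y\mid y\in Y\}$.
Then $\NN\subseteq\Mod_T(\alpha)$, and
\[ Y\subseteq\Gain(M,\NN),\qquad\Loss(M,\NN)\subseteq B\setminus U. \]
Hence, by (\ref{cover}), $M\sqsubset\NN$ and $M\notin\Mod^k_T(\alpha)$.
\end{proof}

\again{Theorem}{sharp}
If $P$ is well-founded and $1\le k<\br(\prec)$, then for some theory $T$ on $P$
a member of $\Mod^k_T(\top)$ falsifies a theorem.

\begin{proof}
Let $X_0$ be the set of the $a_j$ in a pattern given by
Property~\ref{patterns}, and let $X=\max X_0$.
Then $\dn X=\dn X_0$.
So $X=\{x_1,x_2,\dots\}$ is a non-empty, finite or countable set, it is disjoint
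from $\dn X$, and $\dn Y\neq\dn X$ for every $Y\subseteq X$ with $|Y|\le k$.

Take distinct atoms $q$, $p_i$ for $x_i\in X$, and $r_z$ for $z\in P$.
The propositions
\[ \xi_i=\neg q\wedge p_i\wedge\neg p_1\wedge\dots\wedge\neg p_{i-1} \]
are consistent and exclude each other.
Assign $\xi_i$ to $x_i$, assign $q$ to each element of $\dn X$, and assign
$\top$ to the remaining elements.
To make the premisses distinct, conjoin the tautology $r_z\to r_z$ to the
proposition assigned to $z$.
This defines a theory $T$ on $P$.
I identify the premisses with the elements of $P$.

In every enumeration, the first element of $X\cup\dn X$ belongs to $X$.
Only tautologies precede it, so it is accepted.
Hence every member of $\Mod_T(\top)$ satisfies some $\xi_i$, and $\neg q$ is a
theorem.

Let $M\models q$, and suppose that $M\sqsubset\NN$.
Then $\Gain(M,\NN)$ is a non-empty subset of $X$.
So some member of $\NN$ falsifies $q$, and $\Loss(M,\NN)=\dn X$.
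Therefore $\dn\Gain(M,\NN)=\dn X$.
This shows:
\begin{equation}\label{many}
\mbox{if $M\models q$ and $M\sqsubset\NN$, then $|\Gain(M,\NN)|>k$.}
\end{equation}
Each member of $\NN$ contributes at most one gain.
Hence every model of $q$ belongs to $\Mod^k_T(\top)$.
\end{proof}

The proofs about preferential models use one construction.
Call the set $K(M,e)=\{N\mid N\le_eM\}$ a \emph{cone} of $M$.
By Property~\ref{lex}:
\begin{equation}\label{cone}
M\in\Mod_T(\alpha)\iff M\in\Mod(\alpha)\subseteq K(M,e)\mbox{ for some }e.
\end{equation}

\begin{lemma}\label{cones}
For each $M$, let $\mathcal K(M)$ be a family of cones of $M$ such that every
cone of $M$ is contained in a member of $\mathcal K(M)$.
Take as states the pairs $(M,K)$ with $K\in\mathcal K(M)$, labelled by $M$, and
let
\[ (M,K)<(M',K')\iff K'\subseteq K\mbox{ and }M\notin K'. \]
This is an exact preferential model for $T$.
\end{lemma}

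\begin{proof}
The relation is irreflexive because $M\in K$.
If $(M,K)<(M',K')<(M'',K'')$, then $K''\subseteq K'\subseteq K$ and
$M\notin K''$.
So it is transitive.

Let $(M',K')\in\widehat\alpha$, with $K'=K(M',e)$.
If $\Mod(\alpha)\subseteq K'$, this state is minimal in $\widehat\alpha$.
Otherwise, let $M$ be a $\le_e$-greatest model of $\alpha$.
Then $M'<_eM$.
So $M\notin K'$, and for some $K\in\mathcal K(M)$:
\[ K'\cup\Mod(\alpha)\subseteq K(M,e)\subseteq K. \]
Hence $(M,K)$ is minimal in $\widehat\alpha$ and lies below $(M',K')$.
This proves smoothness.
It also shows that the minimal states of $\widehat\alpha$ are those whose cone
contains $\Mod(\alpha)$.
Exactness follows from (\ref{cone}).
\end{proof}

\again{Theorem}{pref}
(1) Every theory has an exact preferential model.
(2) For breadth $1$, $\sqsubset$ gives one.
(3) On a well-founded order of greater breadth, some theory has no injective
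one.

\begin{proof}
(1) Apply Lemma~\ref{cones} to the families of all cones.

(2) I claim that $M\sqsubset N$ if and only if $M<_eN$ for every $e$.
One direction is (\ref{beat}).
For the other, suppose that $M\sqsubset N$ fails.
If $\Prem(M)=\Prem(N)$, then $M<_eN$ holds for no $e$.
Otherwise some loss of $M$ with respect to $\{N\}$ is below no gain.
Take a maximal such loss $\varphi$.
A loss above $\varphi$ would also be below no gain, so $M$ and $N$ agree on all
premisses above $\varphi$.
If $e$ enumerates $\varphi$ and the premisses above it before all others, then
$N<_eM$.
This proves the claim.

Hence $\sqsubset$ is irreflexive and transitive.
Exactness and smoothness are the two assertions of Theorem~\ref{main} for $k=1$.

(3) Take the theory from the proof of Theorem~\ref{sharp}, with $k=1$, and let
$M\models q$.
For $\NN\subseteq\Mod(q\vee\xi_i)$ we have $\Gain(M,\NN)\subseteq\{x_i\}$.
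By (\ref{many}) and Theorem~\ref{main}, $M\in\Mod_T(q\vee\xi_i)$ for every $i$.

In an exact model with an injective labelling, $M$ therefore labels a unique
state $s$, and $s$ is minimal in $\widehat{q\vee\xi_i}$ for every $i$.
Since $M\notin\Mod_T(\top)$, smoothness gives a state $t<s$ that is minimal in
$\widehat\top$.
The label of $t$ satisfies some $\xi_i$.
So $s$ is not minimal in $\widehat{q\vee\xi_i}$.
Contradiction.
\end{proof}

\again{Theorem}{states}
For a finite theory, $c(\Prem(M))$ states with label $M$ suffice for an exact
model.
For independent premisses they are necessary.

\begin{proof}
Fix $M$, and let $B=\Prem(M)$ and $A=\Sigma\setminus B$.
For an enumeration $e$ and $b\in B$, let $\pi_e(b)$ be the set of elements of
$A$ that precede $b$.
For such functions, $\pi\le\pi'$ means that $\pi(b)\subseteq\pi'(b)$ for all
$b\in B$.

We have $N\in K(M,e)$ if and only if for every $a\in\Prem(N)\setminus B$ there
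is a $b\in B\setminus\Prem(N)$ with $a\notin\pi_e(b)$.
Therefore:
\begin{equation}\label{anti}
\mbox{if $\pi_e\le\pi_{e'}$, then $K(M,e')\subseteq K(M,e)$.}
\end{equation}
For independent premisses the converse of (\ref{anti}) also holds.
Indeed, for $a\in A$ and $b\in B$ there is then an $N$ with
$\Prem(N)=(B\setminus\{b\})\cup\{a\}$, and $N\in K(M,e)$ exactly when
$a\notin\pi_e(b)$.

Let $\CC$ be a maximal chain $C_0\subset\dots\subset C_r$ of $\mathcal L(B)$.
Then $C_0=\emptyset$, and $C_r$ contains every $g(b)$.
Let $\pi_\CC(b)$ be the least $C_i$ that contains $g(b)$.
I prove three claims.

\emph{Claim 1. There is an enumeration $e(\CC)$ with $\pi_{e(\CC)}=\pi_\CC$.}

Let $B_i=\{b\in B\mid\pi_\CC(b)=C_i\}$, let $A_i=C_i\setminus C_{i-1}$ for
$1\le i\le r$, and let $A_{r+1}=A\setminus C_r$.
Arrange these blocks as
\[ B_0,\ A_1,\ B_1,\ \dots,\ A_r,\ B_r,\ A_{r+1}. \]
If $x\prec y$, the block of $y$ does not come after the block of $x$.
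There are four cases.
\begin{itemize}
\item $x,y\in A$. Every $g(b)$ that contains $x$ contains $y$, and so does every
$C_i$ that contains $x$.
\item $x,y\in B$. Then $g(y)\subseteq g(x)$.
\item $x\in B_i$ and $y\in A$. Then $y\in g(x)\subseteq C_i$.
\item $x\in A_i$ and $y\in B$. We may assume $i\le r$.
Take $b\in B$ with $x\in g(b)\subseteq C_i$.
Since $b\prec x\prec y$, we have $g(y)\subseteq C_i\setminus\{x\}$.
So $C_{i-1}\cup g(y)$ is a member of $\mathcal L(B)$ that contains $C_{i-1}$ and
is properly contained in $C_i$.
Since $\CC$ is maximal, $g(y)\subseteq C_{i-1}$.
\end{itemize}
Enumerating the blocks one after another gives $e(\CC)$.

\emph{Claim 2. For every $e$ there is a maximal chain $\CC$ with
$\pi_\CC\le\pi_e$.}

Let $h(b)$ be the union of $g(b)$ and all $g(b')$ with $b'\in B$ preceding $b$.
Then $g(b)\subseteq h(b)\subseteq\pi_e(b)$.
The sets $h(b)$ form a chain in $\mathcal L(B)$.
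For a maximal chain $\CC$ extending it, $\pi_\CC(b)\subseteq h(b)$.

\emph{Claim 3. If $\CC$ and $\DD$ are maximal chains and $\pi_\CC\le\pi_\DD$,
then $\CC=\DD$.}

Let $F\in\DD$.
If $g(b)\subseteq F$, then
$g(b)\subseteq\pi_\CC(b)\subseteq\pi_\DD(b)\subseteq F$.
Since $F$ is the union of these $g(b)$, it is a union of members of $\CC$.
So $F\in\CC$.
Hence $\DD\subseteq\CC$, and $\DD=\CC$ by maximality.

Put $K_\CC=K(M,e(\CC))$.
By Claims 1 and 2 and by (\ref{anti}), every cone of $M$ is contained in some
$K_\CC$.
Lemma~\ref{cones} now gives the first part of the theorem.

For the second part, let the premisses be independent and consider an exact
model.
Since $\Sigma$ is finite, $K_\CC=\Mod(\kappa_\CC)$ for some proposition
$\kappa_\CC$.
By (\ref{cone}), $M$ labels a state $s_\CC$ that is minimal in
$\widehat{\kappa_\CC}$.
Suppose that $s_\CC=s_\DD$.
This state is then minimal in $\widehat{\kappa_\CC}\cup\widehat{\kappa_\DD}$, so
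$M\in\Mod_T(\kappa_\CC\vee\kappa_\DD)$.
By (\ref{cone}), $K_\CC\cup K_\DD\subseteq K_{\mathcal E}$ for some maximal
chain $\mathcal E$.
By the converse of (\ref{anti}) and Claim~3, $\CC=\mathcal E=\DD$.
Hence the $c(B)$ states $s_\CC$ are distinct.
\end{proof}

\again{Corollary}{factorial}
With $n$ premisses, $\lfloor n/2\rfloor!$ states for each interpretation
suffice, and this number can be necessary in a language with $n$ atoms.

\begin{proof}
A family $\mathcal F$ of subsets of a set with $m$ elements has at most $m!$
maximal chains.
This is because each of them is the intersection of $\mathcal F$ with a maximal
chain of the power set.
Now $\mathcal L(B)$ is a family of subsets of $\Sigma\setminus B$.
Through $C\mapsto\{b\in B\mid g(b)\subseteq C\}$ it is also isomorphic to a
family of subsets of $B$.
Hence
\[ c(B)\le\min(|B|,n-|B|)!\le\lfloor n/2\rfloor!. \]

For the lower bound, take the $n$ atoms as premisses.
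Form $\lfloor n/2\rfloor$ disjoint pairs $b_i\prec a_i$, with no other
comparisons, and let $B$ be the set of the $b_i$.
Then $\mathcal L(B)$ is the power set of the set of the $a_i$, so
$c(B)=\lfloor n/2\rfloor!$.
The premisses are independent, and every model defining $\nm_T$ is exact.
Both statements now follow from Theorem~\ref{states}.
\end{proof}

\again{Theorem}{rule}
For a finite theory, $\Mod^k_T(\alpha)=\Mod_T(\alpha)$ for every $\alpha$ if and
only if $\mathbf D_k$ holds.

\begin{proof}
Since $\Sigma$ is finite, every set $\Mod_T(\gamma)$ is the set of models of a
proposition.
So $\mathbf D_k$ is equivalent to
\begin{equation}\label{dk}
\Mod_T(\beta_0)\cap\dots\cap\Mod_T(\beta_k)\subseteq
\Mod_T(\alpha_0\vee\dots\vee\alpha_k).
\end{equation}

Assume that $\Mod^k_T=\Mod_T$.
Suppose that $M$ belongs to the left-hand side of (\ref{dk}) but not to the
right-hand side.
Then $M\sqsubset\NN$ for a set $\NN$ of at most $k$ models of
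$\alpha_0\vee\dots\vee\alpha_k$.
Choose for each member of $\NN$ a disjunct that it satisfies.
Some $\alpha_i$ is not chosen, so $\NN\subseteq\Mod(\beta_i)$.
Hence $M\notin\Mod_T(\beta_i)$.
Contradiction.

Conversely, assume (\ref{dk}).
Let $M\models\alpha$ and $M\notin\Mod_T(\alpha)$.
By Theorem~\ref{main}, $M\sqsubset\NN$ for a finite $\NN\subseteq\Mod(\alpha)$.
Take $\NN$ as small as possible.
It suffices to show that $|\NN|\le k$.

Suppose not, and divide $\NN$ into non-empty parts $\NN_0,\dots,\NN_k$.
Let $\alpha_i$ be a proposition whose models are the interpretations that
satisfy the same premisses as some member of $\NN_i\cup\{M\}$.
If $M\notin\Mod_T(\beta_i)$, then $M\sqsubset\NN'$ for some
$\NN'\subseteq\Mod(\beta_i)$.
Delete from $\NN'$ the members that satisfy the same premisses as $M$.
Replace each other member by a member of $\NN\setminus\NN_i$ that satisfies the
same premisses.
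Gains and losses do not change, which contradicts the choice of $\NN$.
Hence $M\in\Mod_T(\beta_i)$ for every $i$.
By (\ref{dk}), $M\in\Mod_T(\alpha_0\vee\dots\vee\alpha_k)$.
But $\NN$ consists of models of this disjunction, and $M\sqsubset\NN$.
Contradiction.
\end{proof}

In the next lemma and in the proofs of Theorems~\ref{repr} and~\ref{gap}, $L$
has finitely many atoms.
A \emph{list} is a linear arrangement of all interpretations.

\begin{lemma}\label{lists}
For every non-empty set $\Lambda$ of lists there is a finite theory $T$ such
that, for every consistent $\alpha$:
\[ \Mod_T(\alpha)=\{M\mid M\mbox{ is the first model of $\alpha$ in some }
   \lambda\in\Lambda\}. \]
\end{lemma}

\begin{proof}
For each $\lambda\in\Lambda$ and each $M$, take a premiss $\chi_{\lambda,M}$
whose only model is $M$.
Use double negations to make these premisses distinct.
Let $\chi_{\lambda,N}\prec\chi_{\lambda,M}$ if $M$ precedes $N$ in $\lambda$,
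with no other comparisons.

In an enumeration $e$, let $\chi_{\lambda,M}$ be the first premiss consistent
with $\alpha$.
Then $M$ is the first model of $\alpha$ in $\lambda$.
This premiss is accepted, so $M$ is the only model of
$D(e,\alpha)\cup\{\alpha\}$.
Every $\lambda$ occurs in this way, since its premisses can be enumerated first.
\end{proof}

\again{Theorem}{repr}
With finitely many atoms, the relations $\nm_T$ of finite theories are the
consistency preserving relations of system {\bf P}.

\begin{proof}
The conditions are necessary by Theorem~\ref{pref} and Property~\ref{lex}.

Conversely, let $\nm$ satisfy them.
By \cite{KLM} it is defined by a finite preferential model
$\langle S,l,<\rangle$.
Since $\nm$ preserves consistency, every interpretation labels a state.
Each linear extension of $<$, read from small to large, gives a list: arrange
the interpretations by their first occurrence as a label.
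Let $\Lambda$ be the set of these lists.

The first state of $\widehat\alpha$ in a linear extension is minimal in
$\widehat\alpha$.
Conversely, a minimal state $s$ of $\widehat\alpha$ is the first state of
$\widehat\alpha$ in a linear extension that starts with the states below $s$,
followed by $s$.
Hence the model is exact for the theory given by Lemma~\ref{lists}.
\end{proof}

\again{Remark}{infinite}
With a countably infinite set of atoms, some consistency preserving relation of
system {\bf P} is not of the form $\nm_T$.

\begin{proof}
Let $M_1,M_2,\dots$ contain a model of every consistent proposition.
Let $\alpha\nm\beta$ if $\alpha$ is inconsistent or the first model of $\alpha$
in this sequence satisfies $\beta$.
This relation has a preferential model and preserves consistency.

Suppose that it equals $\nm_T$.
Since $\top\nm\ell$ for some literal $\ell$, some premiss is neither a tautology
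nor a contradiction.
Let $\sigma$ be a maximal such premiss.
By enumerating $\sigma$ and the premisses above it before all others, we see
that $\alpha\nm_T\neg\sigma$ fails whenever $\alpha\wedge\sigma$ is consistent.

Choose $i$ with $M_i\models\neg\sigma$.
Since $\sigma$ has infinitely many models, there is a consistent $\gamma$ that
entails $\sigma$ and is false in $M_1,\dots,M_i$.
Then $\neg\sigma\vee\gamma$ is consistent with $\sigma$, and
$\neg\sigma\vee\gamma\nm\neg\sigma$.
Contradiction.
\end{proof}

\again{Theorem}{gap}
With $m$ atoms, some finite theory satisfying $\mathbf D_2$ has a consequence
relation that requires breadth at least $n=\lfloor(2^m-1)/3\rfloor$.

\begin{proof}
For $n\le1$ the empty theory will do, so let $n\ge2$.
Choose distinct interpretations $z$ and $u_i,v_i,w_i$ for $1\le i\le n$.
Say that
\begin{itemize}
\item the pair $\{w_i,v_j\}$ \emph{blocks} $u_i$, for $j\neq i$, and
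\item the pairs $\{u_i,v_i\}$ and $\{w_i,v_i\}$ \emph{block} $z$.
\end{itemize}
Nothing else is blocked.
For a set $E$ of interpretations, let $f(E)$ be the set of members of $E$ that
are not blocked by a pair contained in $E$.

\emph{Construction of the theory.}
Let $\Lambda$ be the set of lists in which every interpretation is preceded by
at least one member of each pair that blocks it.
The first member of $E$ in such a list belongs to $f(E)$.

Conversely, let $x\in f(E)$.
Let $E'$ consist of $E$ and everything blocked by a pair in $E$.
Whatever is blocked by a pair in $E'$ is also blocked by a pair in $E$.
Since no $v_i$ or $w_i$ is ever blocked, the only case to check is a pair
$\{u_i,v_i\}\subseteq E'$ with $u_i\notin E$.
In that case $w_i\in E$, and $\{w_i,v_i\}\subseteq E$ blocks $z$.

List first the interpretations outside $E'$, then $x$, and then the rest of
$E'$.
Within the first and the last part, put the $u_i$ after the interpretations that
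are never blocked, and put $z$ last.
If $y\notin E'$ or $y=x$, every pair blocking $y$ has a member outside $E'$, and
this member precedes $y$.
If $y$ is in the last part, both members of such a pair precede $y$.
So the list belongs to $\Lambda$, and $x$ is its first member of $E$.

By Lemma~\ref{lists} there is a finite theory $T$ with
$\Mod_T(\alpha)=f(\Mod(\alpha))$ for all $\alpha$.
A pair of models of $\alpha_0\vee\alpha_1\vee\alpha_2$ is contained in some
$\Mod(\beta_i)$.
Hence (\ref{dk}) holds for $k=2$, and $T$ satisfies $\mathbf D_2$.

\emph{The lower bound.}
Let $T'=\langle\Sigma,\prec\rangle$ be a theory in $L$ with the same consequence
relation.
Every set of interpretations is definable, so
$\Mod_{T'}(\alpha)=f(\Mod(\alpha))$.
In $T'$ we have:
\begin{equation}\label{block}
\mbox{if $\{y,y'\}$ blocks $x$, then $x\sqsubset\{y,y'\}$.}
\end{equation}
Indeed, $x\notin f(\{x,y,y'\})$, so by Theorem~\ref{main} some subset of
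$\{y,y'\}$ is jointly preferred to $x$.
It is not a proper subset, because $x\in f(\{x,y\})$ and $x\in f(\{x,y'\})$.

Let $E_i=\{z,u_i,w_i\}\cup\{v_j\mid j\neq i\}$.
Then $z\in f(E_i)$, so $z$ is $\le_e$-greatest in $E_i$ for some enumeration
$e$.
Since $u_i\sqsubset\{w_i,v_j\}$ for $j\neq i$, some premiss does not have a
constant truth value on $E_i$.
Let $b_i$ be the first such premiss in $e$.
Then $z\models b_i$, and every premiss above $b_i$ is constant on $E_i$.

Suppose that $u_i\models b_i$.
Then $b_i\in\Loss(u_i,\{w_i,v_j\})$ for some $j\neq i$.
By (\ref{block}), $b_i$ is below a member of $\Gain(u_i,\{w_i,v_j\})$, and this
premiss is not constant on $E_i$.
Contradiction.

Hence $b_i\in\Loss(z,\{u_i,v_i\})$.
By (\ref{block}), $b_i\prec a_i$ for a premiss $a_i$ that is false in $z$ and
true in $u_i$ or $v_i$.
Since $a_i$ is constant on $E_i$, it is false in $u_i$, and therefore true in
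$v_i$.
For $j\neq i$, both $z$ and $v_i$ belong to $E_j$.
So $a_i$ is not constant on $E_j$, and $b_j\not\prec a_i$.
By Property~\ref{patterns}, $\br(\prec)\ge n$.
\end{proof}

\again{Property}{db}
For priorities obtained from an interval order, the three kinds of optimal
repairs coincide.

\begin{proof}
By the inclusions of \cite{SCM} quoted in Section~\ref{related}, it suffices to
show that a Pareto-optimal repair $J$ is completion-optimal.
Take the facts as atoms and as premisses, ordered by $\prec$.
Let $\alpha$ say that no conflict is entirely true, and let $M$ make exactly the
facts in $J$ true.
If $M\in\Mod_T(\alpha)$, then $J=D(e,\alpha)$ for some $e$.
Since $e$ respects the priorities, $J$ is completion-optimal.

Otherwise, (\ref{stuck}) and (\ref{cover}) with $k=1$ give a set $U$ and a fact
$y\notin J$ such that $(J\cap U)\cup\{y\}$ is conflict-free and
$J\setminus U\subseteq\dn\{y\}$.
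Obtain $J'$ from $J\cup\{y\}$ by removing the facts of $J\setminus U$ that share
a conflict with $y$.
A conflict within $J\cup\{y\}$ contains $y$ and a fact of $J\setminus U$, so
$J'$ is conflict-free.
Moreover, $y$ has priority over every removed fact.
Hence $J$ is not Pareto-optimal.
Contradiction.
\end{proof}

\end{document}
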